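\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round,comma]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\epsilon_n}

\title{Uniform and Minimax Estimation of Linear Programming Bounds in Partially Identified Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
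\maketitle

\begin{abstract}
Sharp bounds in partially identified models often solve a linear program (LP) with $q$ estimated constraints on $d$ unknowns. The debiased penalty estimator of \citet{voronin} is $\sqrt n$-consistent at each distribution. We show that it loses a diverging factor uniformly, even when the condition number of the LP exceeds a fixed $\delta$. We propose an estimator that selects its penalty weight from the data. Over all feasible programs, it overstates a lower bound by at most order $1/\sqrt n$. It is uniformly $\sqrt n$-consistent on every class where the weight needed for exact penalization is bounded, and no estimator with the same one-sided guarantee is so on any other class. For all $n,q,d$, the minimax risk under the $\delta$-condition is of order $\min\{1,\delta^{-1}\sqrt{d\log(e+q/d)/n}\}$ for a least favorable parameter space. The one-sided guarantee adds $\log(1/\delta)$ to $d\log(e+q/d)$. Our estimator attains the latter rate without knowing $\delta$, with the optimal constant as $\delta\downarrow0$.
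\end{abstract}

\section{Introduction}
Linear programs (LPs) deliver sharp bounds on treatment effects (\citet{mst}), on the parameters of dynamic choice models (\citet{ht}), and on costs inferred from revealed preference (\citet{holmes}). In such applications the object of interest is
\begin{align}\label{eq:lp}
V(\mu_0)=\min_{\theta\in\Theta:\;M\theta\ge c}p'\theta,
\end{align}
where $\Theta\subseteq\R^d$ collects known restrictions and the coefficients $\mu_0=(M,c)$ of the other $q$ inequalities are estimated at the $1/\sqrt n$ rate. The value is discontinuous in $M$, so solving the sample LP need not give a consistent estimate.

\citet{voronin} penalizes constraint violations with a diverging weight $w_n$ and then removes the penalty from the reported value. His estimator is $\sqrt n$-consistent at each distribution. Uniformly, it overstates $V(\mu_0)$ by at most order $w_n/\sqrt n$. It understates $V(\mu_0)$ by at most order $1/\sqrt n$ under his $\delta$-condition, which requires every vertex of the feasible set to be well-conditioned. These results do not say whether the factor $w_n$ is needed, whether the $\delta$-condition is needed, or how the error must grow with $q$, $d$ and $1/\delta$. We answer all three questions.

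The factor $w_n$ is a real feature of that estimator (Proposition \ref{prop:dp}), but it can be avoided. Each fixed weight gives a population lower bound on $V(\mu_0)$, which can be estimated with an error proportional to the weight. We subtract from each estimate a charge that grows slightly faster than this error and select the weight with the largest net value. The resulting \emph{adaptive penalty estimator} overstates the bound by at most order $1/\sqrt n$ over all feasible programs. It is uniformly $\sqrt n$-consistent under the $\delta$-condition for every $\delta$, and more generally whenever the smallest weight that makes the penalty exact stays bounded (Theorem \ref{th:main}). No further assumption on the data is needed. Under sub-Gaussian errors, the guarantees hold in finite samples and allow $q$ to be exponentially large (Theorem \ref{th:finite}).

We then prove, in a Gaussian experiment, that these guarantees cannot be improved. Given the one-sided guarantee, our condition for uniform $\sqrt n$-consistency is necessary, and no competitor has a better rate along any sequence of programs, up to an additive $1/\sqrt n$ (Theorem \ref{th:instance}). We find the minimax risk under the $\delta$-condition up to universal constants, jointly in $n$, $q$, $d$ and $\delta$ (Theorem \ref{th:minimax}). Finally, we obtain the exact cost of not knowing $\delta$ (Theorem \ref{th:adapt}).

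\subsection*{Relationship to literature}
The closest results are Theorems 2 and 4 of \citet{voronin}, which we restate in Section \ref{sec:available}. The set-expansion estimators of \citet{cht} and \citet{mst} also involve a diverging factor. Most other work on LPs with an estimated matrix concerns inference; see \citet{cr}, \citet{gafarov}, \citet{css}, \citet{gm} and \citet{bai}. \citet{bm} obtain confidence intervals of pointwise length $1/\sqrt n$, and uniform coverage when deterministic bounds on the variables are known. They report that Chen et al.\ (2026) estimate a finite weight at which the penalty is exact and use it for pointwise inference.\footnote{We rely on the account of that paper in \citet[Section 1]{bm}.} The idea of a finite, estimated weight is therefore not ours. Our contribution is a selection rule with uniform two-sided guarantees, together with matching lower bounds. In stochastic programming, \citet{gjn} and \citet{ot} give finite-sample bounds for programs with estimated constraints under Slater-type or metric regularity conditions.

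Several of our tools are classical. The threshold for exact penalization is studied by \citet{burke}. Maximizing a precision-corrected lower bound follows \citet{clr} and is related to the method of \citet{lepski}. One-sided guarantees for semicontinuous functionals go back to \citet{donoho}. Our two-point arguments follow \citet{bl}, and the comparison at each distribution is in the spirit of \citet{cl15}. One of our minimax constructions uses moment matching (\citet{lns}, \citet{cl11}); \citet{aggarwal} also uses Chebyshev interpolation to hide the largest of many means. The other uses the soft covering idea of \citet{wyner} and \citet{hv}.

Section \ref{sec:setup} describes the setting and the available results. Section \ref{sec:est} constructs the estimator, and Section \ref{sec:opt} establishes its optimality. Proofs are in the appendices.

\section*{Notation}
We write $[q]=\{1,\dots,q\}$, $r^+$ for the coordinatewise positive part of $r$, and $\iota$ for a vector of ones. A subscript $A\subseteq[q]$ selects rows. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|r\|_{(d)}\equiv\max_{|A|\le d}\|r_A\|$ is the Euclidean norm of the $d$ entries of $r$ largest in absolute value. $\Phi$ is the standard normal distribution function, and $d_{\mathrm{TV}}$ is the total variation distance. For a class of measures $\cQ$, $X_n=O_{\cQ}(r_n)$ means $\lim_{C\to\infty}\limsup_n\sup_{\P\in\cQ}\P[\|X_n\|>Cr_n]=0$. We abbreviate `with probability approaching one' as w.p.a.1.

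\section{Setup}\label{sec:setup}
Let $\Theta=\{\theta\in\R^d:G\theta\ge g\}$ be a known, nonempty and bounded polytope, and put $R\equiv\max_{\theta\in\Theta}\|\theta\|$. The direction $p$ is known and $\|p\|=1$. For $\mu=\mathrm{vec}(M,c)$ with $M\in\R^{q\times d}$, define
\[
\Theta_I(\mu)\equiv\{\theta\in\Theta:M\theta\ge c\},\qquad
V(\mu)\equiv\inf_{\theta\in\Theta_I(\mu)}p'\theta,\qquad
\cM\equiv\{\mu:\Theta_I(\mu)\ne\emptyset\}.
\]
The data have distribution $\P\in\cP$, the true coefficients $\mu_0=\mu_0(\P)$ lie in $\cM$, and $\hat\mu_n=\mathrm{vec}(\hat M_n,\hat c_n)$ estimates them. \citet{voronin} assumes that $\{\theta:M\theta\ge c\}$ lies in a known compact set. His setting is obtained by letting $\Theta$ be a box with that set in its interior.

Our asymptotic guarantees use only the first of the following assumptions, which is his. The second is used for finite-sample bounds and the third for lower bounds. Each implies the one before it.

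\begin{ass}[Rate]\label{as:rate}
$\hat\mu_n-\mu_0=O_{\cP}(1/\sqrt n)$.
\end{ass}
\begin{ass}[Sub-Gaussian errors]\label{as:sg}
For a known $\sigma>0$, all $n$, all $\P\in\cP$ and all vectors $u$, $\E\exp(\sqrt n\,u'(\hat\mu_n-\mu_0))\le\exp(\sigma^2\|u\|^2/2)$.
\end{ass}
\begin{ass}[Gaussian experiment]\label{as:gauss}
The data are $n$ i.i.d.\ draws from $N(\mu_0,\sigma^2I)$ with $\sigma$ known, $\hat\mu_n$ is their mean, and $\cP=\{\P_\mu:\mu\in\cM\}$.
\end{ass}

\begin{definition}[$\delta$-condition, \citet{voronin}]
For $\mu\in\cM$, consider the nonsingular $d\times d$ matrices formed by rows of $M$ and $G$ that bind at a common vertex of $\Theta_I(\mu)$. The condition number $\kappa(\mu)$ is the smallest singular value of any such matrix, and $\cP^\delta\equiv\{\P\in\cP:\kappa(\mu_0)>\delta\}$.
\end{definition}

\subsection{The exactness threshold}
An optimum of an LP is determined by $d$ constraints. We therefore measure infeasibility by the $d$ largest violations. For $w\ge0$, let
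\[
\nu(\theta;\mu)\equiv\|(c-M\theta)^+\|_{(d)},\qquad
V(\mu;w)\equiv\min_{\theta\in\Theta}\{p'\theta+w\,\nu(\theta;\mu)\}.
\]
The function $\nu(\cdot;\mu)$ is convex. The function $V(\mu;\cdot)$ is continuous, concave, nondecreasing and bounded above by $V(\mu)$.

\begin{definition}[Exactness threshold]
For $\mu\in\cM$, the relaxation gap is $\Gamma(\mu;w)\equiv V(\mu)-V(\mu;w)$, and the exactness threshold is $K(\mu)\equiv\min\{w\ge0:\Gamma(\mu;w)=0\}$.
\end{definition}

\begin{lemma}\label{lem:K}
Let $\mu\in\cM$. If an optimal dual solution attaches multipliers $\lambda$ to $M\theta\ge c$, and at most $d$ of them are nonzero, then $K(\mu)\le\|\lambda\|$. Moreover, $K(\mu)\le1/\kappa(\mu)<\infty$.
\end{lemma}

Thus $K$ is bounded under the $\delta$-condition. The next two examples show that the bound can be attained and that the converse fails.

\begin{example}[Scalar IV]\label{ex:iv}
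Let $\Theta=[-1,1]$ and $p=1$, and write $\E[ZX]\theta=\E[ZY]$ as two inequalities. Suppose that $\rho\equiv\E[ZX]\ne0$ and that the solution $\theta^*$ is interior. Then $\Gamma(\mu_0;w)=(1+\theta^*)(1-w|\rho|)^+$, and $K=1/\kappa=1/|\rho|$.
\end{example}

\begin{example}[Nearly parallel restrictions]\label{ex:parallel}
Minimize $\theta_2$ over $[-1,1]^2$ subject to $\theta_2\ge\rho\theta_1$ and $\theta_2\ge-\rho\theta_1$, where $0<\rho<1$. As $\kappa\le\sqrt2\rho$, this family satisfies no $\delta$-condition. The multipliers are $(1/2,1/2)$, so $K\le1/\sqrt2$ throughout.
\end{example}

\subsection{Available estimators}\label{sec:available}
The debiased penalty estimator $\hat V^{\mathrm{DP}}$ is the largest value of $p'\theta$ among the minimizers of $p'\theta+w_n\iota'(\hat c_n-\hat M_n\theta)^+$ over $\Theta$, where $w_n\to\infty$ and $w_n=o(\sqrt n)$. Under Assumption \ref{as:rate}, \citet[Theorems 2 and 4]{voronin} proves that it is pointwise $\sqrt n$-consistent and that, for each $\delta>0$,
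\begin{align}\label{eq:voronin}
(\hat V^{\mathrm{DP}}-V(\mu_0))^+=O_{\cP}\Big(\frac{w_n}{\sqrt n}\Big),\qquad
(V(\mu_0)-\hat V^{\mathrm{DP}})^+=O_{\cP^\delta}\Big(\frac1{\sqrt n}\Big).
\end{align}
A better analysis cannot remove $w_n$ from \eqref{eq:voronin}, even under the $\delta$-condition.

\begin{prop}\label{prop:dp}
Let Assumption \ref{as:gauss} hold with $\sigma=1$, $q=d=2$, $p=(0,1)'$ and $\Theta=\{\theta:-\iota\le\theta\le\iota\}$. For every deterministic $w_n\to\infty$ with $w_n=o(\sqrt n)$,
\[
\liminf_{n\to\infty}\sup_{\P\in\cP^{1/2}}\P\Big[\hat V^{\mathrm{DP}}-V(\mu_0)\ge\frac{w_n}{2\sqrt n}\Big]>0.
\]
\end{prop}

The reason is that the penalty multiplies sampling noise by $w_n$. Along an edge on which the objective is nearly flat, the amplified noise decides which endpoint is selected.

\section{Estimation}\label{sec:est}
\subsection{Adaptive penalty estimator}
For constants $\sigma,a>0$, define
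\[
\eps\equiv\sigma\sqrt{\frac{1+R^2}{n}},\qquad
h(w)\equiv\sqrt{2\log(1+w)},\qquad
\psi_n(w)\equiv\eps\,w\,(2a+h(w)).
\]
We charge $\psi_n(w)$ for using the weight $w$ and select
\begin{align}\label{eq:what}
\hat w\equiv\arg\max_{w\ge0}\{V(\hat\mu_n;w)-\psi_n(w)\}.
\end{align}
The charge is superlinear and strictly convex,\footnote{The second derivative of $wh(w)$ has the sign of $2(2+w)\log(1+w)-w$, which is positive for $w>0$.} so $\hat w$ exists, is unique and is continuous in $\hat\mu_n$, whether or not the sample LP is feasible. Finding it is a one-dimensional concave search, each step of which is a convex program. For $b\in[0,\infty]$, the \emph{adaptive penalty estimator} is
\[
\hat V_b\equiv V(\hat\mu_n;\hat w)-(\psi_n(\hat w)-b\eps)^+.
\]
The baseline $\hat V_0$ is the maximum in \eqref{eq:what}. A positive $b$ refunds the charge up to $b\eps$, and $\hat V_\infty=V(\hat\mu_n;\hat w)$ refunds all of it. Hence $\hat V_b=\min\{\hat V_0+b\eps,\hat V_\infty\}$.

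Call $\mu_0$ \emph{regular} if \eqref{eq:lp} has a unique solution and the rows of $M$ and $G$ that bind there are linearly independent.

\begin{theorem}\label{th:main}
Suppose Assumption \ref{as:rate} holds. Fix any $\sigma,a>0$ and any sequence $b_n\in[0,\infty]$.
\begin{enumerate}
\item[i)] If $b_n<\infty$, then $(\hat V_{b_n}-V(\mu_0))^+=O_{\cP}((1+b_n)/\sqrt n)$.
\item[ii)] For every $\cQ\subseteq\cP$ with $\sup_{\cQ}K(\mu_0)<\infty$,
\[
\hat V_{b_n}-V(\mu_0)=O_{\cQ}(1/\sqrt n).
\]
This includes every $\cP^\delta$ and every singleton.
\item[iii)] If $b_n\to\infty$, then $\hat V_{b_n}=V(\hat\mu_n)+o_p(1/\sqrt n)$ at every $\P$ with regular $\mu_0$.
\end{enumerate}
\end{theorem}

With $b_n=0$, Theorem \ref{th:main} removes $w_n$ from \eqref{eq:voronin} and replaces $\cP^\delta$ by larger classes, such as the one in Example \ref{ex:parallel}. With $b_n=w_n$, it keeps the first bound in \eqref{eq:voronin}, gives the two-sided $1/\sqrt n$ rate, and matches the plug-in estimator to first order in regular problems.

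\begin{remark}
No estimator combines the conclusion of iii) with that of i) for bounded $b_n$. Under Assumption \ref{as:gauss}, minimize $\theta\in[-1,1]$ subject to $\rho\theta\ge0$, with $\rho>0$. This problem is regular, and the plug-in estimator is asymptotically centered normal with standard deviation $\sigma/\rho$, which is unbounded in $\rho$.
\end{remark}

\begin{remark}\label{rem:unknown}
The rates in i) and ii) have a counterpart when no $\Theta$ is known and $p$ is estimated at the $1/\sqrt n$ rate. Let $\tilde V\equiv\min_{\theta\in\R^d}\{\hat p_n'\theta+\sqrt n\|(\hat c_n-\hat M_n\theta)^+\|^2+\|\theta\|^2/\sqrt n\}$, and let $(\theta^*,\lambda)$ be an optimal primal-dual pair of $\min_{M\theta\ge c}p'\theta$. Then
\[
\lambda'\hat c_n-\frac{\|\lambda\|^2+n\|\hat p_n-\hat M_n'\lambda\|^2}{4\sqrt n}
\le\tilde V\le
\hat p_n'\theta^*+\frac{\|\theta^*\|^2+n\|(\hat c_n-\hat M_n\theta^*)^+\|^2}{\sqrt n}.
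\]
The right side evaluates the criterion at $\theta^*$. The left side uses $\sqrt n\|r^+\|^2\ge\lambda'r-\|\lambda\|^2/(4\sqrt n)$ and then minimizes over $\theta$. As $p=M'\lambda$ and $\lambda'c=p'\theta^*$, overestimation is uniformly of order $1/\sqrt n$ when $\theta^*$ is bounded, and so is underestimation when $\lambda$ is bounded. The sharper results below use a known $\Theta$.
\end{remark}

We now explain why Theorem \ref{th:main} holds. Define the normalized sampling error
\[
\xi\equiv\eps^{-1}\max_{\theta\in\Theta}\|(\hat c_n-c)-(\hat M_n-M)\theta\|_{(d)}.
\]
The sample and population violations differ by at most $\eps\xi$ on $\Theta$. Therefore
\begin{align}\label{eq:lip}
|V(\hat\mu_n;w)-V(\mu_0;w)|\le\eps\xi w\quad\text{for all }w\ge0.
\end{align}
Raising $w$ above $K(\mu_0)$ gains nothing in the population. In the sample it gains at most a linear amount, while the charge is superlinear. This keeps $\hat w$ bounded in probability. The rule may select $\hat w<K(\mu_0)$, but only when the remaining gap is comparable to the charge saved. It never has to identify an optimal face or to estimate $K(\mu_0)$ consistently.

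\subsection{Finite-sample risk}
From now on, $\sigma$ is the constant in Assumption \ref{as:sg}, and
\[
H\equiv d\log(e+q/d),\qquad a\equiv9\sqrt H.
\]
We have not tried to optimize the numerical constant in $a$.

\begin{theorem}\label{th:finite}
Under Assumption \ref{as:sg}, for all $n,q,d$, all $b\in[0,\infty]$ and all $\P\in\cP$,
\begin{align}
\E(\hat V_b-V(\mu_0))^+&\le\eps\big(1+\min\{b,\,7aK(\mu_0)\}\big),\label{eq:over}\\
\E(V(\mu_0)-\hat V_b)^+&\le\inf_{w\ge0}\big\{\Gamma(\mu_0;w)+\eps w(4a+h(w))\big\}.\label{eq:under}
\end{align}
Consequently, for every $\delta>0$,
\begin{align}\label{eq:delta}
\sup_{\P\in\cP^\delta}\E|\hat V_b-V(\mu_0)|\le\eps\Big(1+\frac{11a+\sqrt{2\log(1+1/\delta)}}{\delta}\Big).
\end{align}
\end{theorem}

The expected overestimation of $\hat V_0$ is at most $\eps$, whatever the size and conditioning of the program. With $\sigma$, $R$ and $\delta$ fixed, \eqref{eq:delta} gives uniform consistency as soon as $d\log(e+q/d)=o(n)$. The bound \eqref{eq:under} also applies when identification weakens with $n$.

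\setcounter{example}{0}
\begin{example}[cont'd]
Taking $w=1/|\rho|$ gives $\E|\hat V_0-\theta^*|\le\eps+\eps|\rho|^{-1}(4a+h(1/|\rho|))$. The estimator is thus consistent along all sequences of instruments with $n\rho_n^2/\log n\to\infty$.
\end{example}

\begin{remark}
The proof of \eqref{eq:over} and \eqref{eq:under} uses only \eqref{eq:lip}, $a\ge9$, and the tail bound $\P[\xi>a+u]\le e^{-u^2/2}$. If $\Theta$ has $N$ vertices and $\|\cdot\|_{(d)}$ is replaced by the maximum norm, a union bound gives this with $a=\max\{9,\sqrt{2\log(2qN)}\}$. The threshold is then at most $\|\lambda\|_1$ for any optimal multiplier. When $\theta$ is a vector of probabilities, $N=d$, so the bounds become logarithmic in both $q$ and $d$.
\end{remark}

\section{Optimality}\label{sec:opt}
This section maintains Assumption \ref{as:gauss}. An estimator $T$ is any measurable function of the sample. For $\beta\ge1$, call $T$ \emph{$\beta$-valid} if
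\[
\sup_{\P\in\cP}\E(T-V(\mu_0))^+\le\beta\eps.
\]
Validity limits how far an estimated lower bound cuts into the identified set. By \eqref{eq:over}, $\hat V_0$ is $1$-valid.

\subsection{Optimality without the $\delta$-condition}
\begin{theorem}\label{th:instance}
i) Let $\cQ\subseteq\cP$. There are estimators $T_n$ with $(T_n-V(\mu_0))^+=O_{\cP}(1/\sqrt n)$ and $T_n-V(\mu_0)=O_{\cQ}(1/\sqrt n)$ if and only if $\sup_{\cQ}K(\mu_0)<\infty$.

ii) There is a constant $C$, depending only on $(\beta,q,d,R)$, such that for every $n$, every $\beta$-valid $T$ and every $\P\in\cP$,
\[
\E|\hat V_0-V(\mu_0)|\le C\big(\E|T-V(\mu_0)|+\eps\big).
\]
\end{theorem}

Part i) shows that Theorem \ref{th:main} covers every class that can be covered. Part ii) involves no supremum over distributions. The competitor may be designed for one particular program, which may be weakly identified and may change with $n$. As long as the competitor is valid, it improves on $\hat V_0$ by at most a constant factor and a term of order $1/\sqrt n$.

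\subsection{Minimax risk under the $\delta$-condition}
We next track all parameters of the problem at once.

\begin{theorem}\label{th:minimax}
For all $n,q,d\ge1$, $\sigma>0$ and $\delta\in(0,1]$, there are a unit vector $p$ and a polytope $\Theta=\{\theta:G\theta\ge g\}$ with $R\le1$ such that, for every $\beta\ge1$,
\begin{align}
\inf_{T}\sup_{\P\in\cP^\delta}\E|T-V(\mu_0)|&\asymp\min\Big\{1,\frac\sigma\delta\sqrt{\frac{d\log(e+q/d)}n}\Big\},\label{eq:mm}\\
\inf_{T\ \beta\text{-valid}}\ \sup_{\P\in\cP^\delta}\E|T-V(\mu_0)|&\asymp\min\Big\{1,\frac\sigma\delta\sqrt{\frac{d\log(e+q/d)+\log(1/\delta)}n}\Big\}.\label{eq:mmvalid}
\end{align}
The implied constants are universal in \eqref{eq:mm} and depend only on $\beta$ in \eqref{eq:mmvalid}. The upper bounds hold for every unit $p$ and every $\Theta$ with $R\le1$. They are attained by $V(\hat\mu_n;1/\delta)$ and $\hat V_0$, respectively, truncated to $[-1,1]$. If $q\ge d^{1+\eta}$ for some $\eta>0$, then $\Theta$ can be taken to be a cube, with constants that also depend on $\eta$.
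\end{theorem}

Up to constants, $d\log(e+q/d)$ is the dimension plus the logarithm of the number of possible bases. When $q\ge d^{1+\eta}$, noise in $c$ alone produces this rate. For the remaining $(q,d)$, our construction also uses the noise in $M$, and $\Theta$ may have very many facets. These are known and are not counted in $q$. We do not claim that a cube is least favorable in that range.

The last result shows that the logarithm of $1/\delta$ is not caused by validity alone. It is paid by every estimator that does not depend on $\delta$ and has risk of order $1/\sqrt n$ on even one class $\cP^{\delta_0}$. For a sequence $T=(T_n)$, let
\[
\mathcal R(T,\delta)\equiv\limsup_{n\to\infty}\sqrt n\sup_{\P\in\cP^\delta}\E|T_n-V(\mu_0)|.
\]

\begin{theorem}\label{th:adapt}
Fix $d$, $q\ge2d+1$, any unit $p$ and any $\Theta$ with nonempty interior. If $\mathcal R(T,\delta_0)<\infty$ for some $\delta_0>0$, then
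\[
\liminf_{\delta\downarrow0}\frac{\mathcal R(T,\delta)}{\delta^{-1}\sqrt{\log(1/\delta)}}\ge\sigma\sqrt{2(1+R^2)}.
\]
For $T_n=\hat V_{b_n}$ with any $b_n\in[0,\infty]$, the ratio converges to $\sigma\sqrt{2(1+R^2)}$.
\end{theorem}

\appendix
\section{Estimation}
\subsection{Proof of Lemma \ref{lem:K}}
\begin{proof}
Let $\zeta\ge0$ be the multipliers of $G\theta\ge g$, so that $p=M'\lambda+G'\zeta$ and $V(\mu)=c'\lambda+g'\zeta$. For $\theta\in\Theta$, the Cauchy--Schwarz inequality on the support of $\lambda$ gives
\[
V(\mu)-p'\theta=\lambda'(c-M\theta)+\zeta'(g-G\theta)\le\|\lambda\|\,\nu(\theta;\mu).
\]
Hence $\Gamma(\mu;\|\lambda\|)=0$. At an optimal vertex, $p$ lies in the cone generated by the binding rows. By Carath\'eodory's theorem it lies in the cone of a linearly independent subset, which can be completed to $d$ linearly independent binding rows. The resulting optimal dual solution has at most $d$ nonzero entries and norm at most $\|p\|/\kappa(\mu)$.
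\end{proof}

\subsection{Proof of Proposition \ref{prop:dp}}
\begin{proof}
Put $\rho_n=w_n/\sqrt n\to0$ and $u=\theta_2-\rho_n\theta_1$, and let the two constraints be $u\ge0$ and $-u\ge0$. Then $V(\mu_0)=-\rho_n$. Up to signs, each nonsingular binding matrix has rows $(1,0)$ and $(-\rho_n,1)$, so $\kappa\to1$. Take $n$ so large that $\kappa>1/2$, $\rho_n<1$ and $w_n\ge8$.

The entries of $\hat c_n-\hat M_n\theta$ are $-u+z_1(\theta)/\sqrt n$ and $u+z_2(\theta)/\sqrt n$, where $z_1,z_2$ are affine with independent standard normal coefficients. Work on the event that $|z_j(\theta)-(2-3\theta_1)|\le1/2$ on $\Theta$ for $j=1,2$. Its probability is positive and does not depend on $n$.

At $(1,\rho_n)$ both entries are negative, so the penalized criterion equals $\rho_n$. If $\theta_1\le0$, then $z_j\ge3/2$, and the criterion is at least
\[
-\rho_n-|u|+w_n\max\{|u|,3/\sqrt n\}\ge-\rho_n+3(w_n-1)/\sqrt n>\rho_n.
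\]
Every minimizer therefore has $\theta_1>0$, and so $\theta_2\ge-|u|$. As $z_j\ge-3/2$ on $\Theta$, it also satisfies $-|u|+w_n(|u|-3/(2\sqrt n))\le\rho_n$, which gives $|u|\le4/\sqrt n$. Thus $\hat V^{\mathrm{DP}}-V(\mu_0)\ge(w_n-4)/\sqrt n\ge w_n/(2\sqrt n)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
In the rest of this appendix, $V$, $K$ and $\Gamma(w)$ are evaluated at $\mu_0$. Define
\[
\bar w\equiv\exp\big(\tfrac12((\xi-3a/2)^+)^2\big)-1,
\]
so that $w>\bar w$ implies $2a+h(w)-\xi>a/2$.

\begin{lemma}\label{lem:path}
In every sample and for every $w\ge0$,
\begin{align}
\hat V_0-V&\le\eps\xi\bar w,\label{eq:p1}\\
V-\hat V_0&\le\Gamma(w)+\eps w(\xi+2a+h(w)),\label{eq:p2}\\
\hat V_\infty-V&\le\eps\xi\hat w,\qquad\hat w\le\bar w+K(1+4\xi/a).\label{eq:p3}
\end{align}
\end{lemma}
\begin{proof}
The first inequality in \eqref{eq:p3} follows from \eqref{eq:lip} and $V(\mu_0;\hat w)\le V$. Subtracting $\psi_n(\hat w)$ gives
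\begin{align}\label{eq:basic}
\hat V_0-V\le-\eps\hat w(2a+h(\hat w)-\xi).
\end{align}
The right side is negative if $\hat w>\bar w$, and at most $\eps\xi\bar w$ otherwise. This proves \eqref{eq:p1}. Inequality \eqref{eq:p2} follows from $\hat V_0\ge V(\hat\mu_n;w)-\psi_n(w)$ and \eqref{eq:lip}.

To bound $\hat w$, we may assume $\hat w>\max\{\bar w,K\}$. Add \eqref{eq:basic} to \eqref{eq:p2} at $w=K$ and use $h(K)\le h(\hat w)$. This yields
\[
(\hat w-K)(2a+h(\hat w)-\xi)\le2K\xi.
\]
The second factor on the left exceeds $a/2$, so $\hat w-K\le4K\xi/a$.
\end{proof}

We now prove the theorem.
\begin{proof}
We have $\xi\le\sqrt n\|\hat\mu_n-\mu_0\|/\sigma$, so $\xi$ and $\bar w$ are $O_{\cP}(1)$. Part i) follows from \eqref{eq:p1} and $\hat V_b\le\hat V_0+b\eps$. Part ii) follows from $\hat V_0\le\hat V_b\le\hat V_\infty$, \eqref{eq:p2} at $w=K$, \eqref{eq:p3} and Lemma \ref{lem:K}. We prove iii) in two steps.

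\paragraph*{Step 1} The unique solution $\theta^*$ is a vertex, so exactly $d$ rows bind there. Call this basis $J$. Its multipliers are strictly positive, since a zero multiplier would give an optimal edge. For $\mu$ near $\mu_0$, the basis $J$ therefore remains primal and dual feasible. Let $\lambda(\mu)$ be its multipliers on the estimated rows. This function is continuous, and $K(\mu)\le\|\lambda(\mu)\|$ by Lemma \ref{lem:K}.

Write $\lambda=\lambda(\mu_0)$. Lower the right-hand side of each estimated row $j\in J$ by $t\lambda_j$, and let $\theta_t$ solve the resulting $d$ equalities. For a fixed small $t>0$, the rows outside $J$ remain slack. Then $\theta_t\in\Theta$, $\nu(\theta_t;\mu_0)=t\|\lambda\|$ and $p'\theta_t=V-t\|\lambda\|^2$. Hence
\begin{align}\label{eq:sharp}
\Gamma(w)\ge t\|\lambda\|(\|\lambda\|-w)\quad\text{for all }w\ge0.
\end{align}

\paragraph*{Step 2} By \eqref{eq:p3}, $\hat w=O_p(1)$. By \eqref{eq:lip} and part ii), $\Gamma(\hat w)\le V-\hat V_\infty+\eps\xi\hat w=o_p(1)$. Thus $(\|\lambda\|-\hat w)^+=o_p(1)$, by \eqref{eq:sharp} if $\lambda\ne0$ and trivially otherwise. It follows that $\tilde w\equiv\max\{\hat w,\|\lambda(\hat\mu_n)\|\}=\hat w+o_p(1)$. W.p.a.1 we have $\tilde w\ge K(\hat\mu_n)$, and the optimality of $\hat w$ then gives
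\[
0\le V(\hat\mu_n)-\hat V_\infty=V(\hat\mu_n;\tilde w)-V(\hat\mu_n;\hat w)\le\psi_n(\tilde w)-\psi_n(\hat w)=o_p(\eps).
\]
Finally, $\psi_n(\hat w)=O_p(\eps)$ and $b_n\to\infty$ imply $\hat V_{b_n}=\hat V_\infty$ w.p.a.1.
\end{proof}

\subsection{Proof of Theorem \ref{th:finite}}
\begin{lemma}\label{lem:tail}
Under Assumption \ref{as:sg}, $\P[\xi>a+u]\le e^{-u^2/2}$ for all $u\ge0$.
\end{lemma}
\begin{proof}
Let $Z=\sqrt n\,\sigma^{-1}(\hat c_n-c,\ \hat M_n-M)\in\R^{q\times(d+1)}$ and $s=\min\{q,d\}$. Then $\xi\le\max_{|A|=s}\|Z_A\|$. For $0<\eta<1/2$, the unit sphere of $\R^k$ has an $\eta$-net with at most $(1+2/\eta)^k$ points. Also, $(1-2\eta)\|Z_A\|\le\max x'Z_Ay$, where $x$ and $y$ range over such nets in $\R^s$ and $\R^{d+1}$ (\citet[Sections 4.2 and 4.4]{vershynin}).

Take $\eta=a/(4(a+u))$. Then $(1-2\eta)(a+u)=u+a/2$ and $1+2/\eta\le9e^{u/a}$. Each $x'Z_Ay$ is a linear function of $Z$ with unit norm, so it exceeds $t\ge0$ with probability at most $e^{-t^2/2}$. Since $s+d+1\le3d$,
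\[
\P[\xi>a+u]\le\binom qs9^{3d}\exp\Big(\frac{3du}a-\frac{u^2}2-\frac{au}2-\frac{a^2}8\Big).
\]
It remains to note that $3d/a\le a/2$ and $\log\binom qs+3d\log9\le2H+7H\le a^2/8$.
\end{proof}

We now prove the theorem.
\begin{proof}
By Lemma \ref{lem:tail}, $\xi$ is stochastically dominated by $a+U$, where $U$ has density $ue^{-u^2/2}$ on $[0,\infty)$. As $a\ge9$, we get $(\E\xi^2)^{1/2}\le a+\sqrt2\le1.16a$. Hence $\E\xi\le2a$ and $\E[\xi+4\xi^2/a]\le7a$. Since $\xi\bar w$ is nondecreasing in $\xi$ and vanishes for $\xi\le3a/2$,
\[
\E[\xi\bar w]\le\int_{a/2}^\infty(a+u)e^{(u-a/2)^2/2}\,ue^{-u^2/2}\,du
=e^{-a^2/8}\Big(\frac{3a}2+\frac8a+\frac{16}{a^3}\Big)\le1.
\]
By \eqref{eq:p1} and \eqref{eq:p3},
\[
(\hat V_b-V)^+\le\eps\big(\xi\bar w+\min\{b,\,K(\xi+4\xi^2/a)\}\big).
\]
Taking expectations proves \eqref{eq:over}. Inequality \eqref{eq:under} follows from \eqref{eq:p2} and $\hat V_b\ge\hat V_0$. For \eqref{eq:delta}, add the two bounds with $w=1/\delta$ and use $K\le1/\delta$.
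\end{proof}

\section{Lower bounds}
Call $t=\sqrt n\|\mu-\tilde\mu\|/\sigma$ the \emph{statistical distance} between $\mu$ and $\tilde\mu$. The likelihood ratio has second moment $e^{t^2}$ under $\P_{\tilde\mu}$. The Cauchy--Schwarz inequality and the Neyman--Pearson lemma give, respectively, for every event $F$,
\begin{align}\label{eq:test}
\P_\mu[F]^2\le e^{t^2}\P_{\tilde\mu}[F],\qquad
\P_\mu[F]\le\Phi\big(\Phi^{-1}(\P_{\tilde\mu}[F])+t\big).
\end{align}

\subsection{Proof of Theorem \ref{th:instance}}
\begin{lemma}\label{lem:convex}
Let $\mu\in\cM$ and $r,v>0$. If $V(\mu)-p'\theta\le r$ for all $\theta\in\Theta$ with $\nu(\theta;\mu)\le v$, then $\Gamma(\mu;r/v)\le r$.
\end{lemma}
\begin{proof}
Let $\theta^*$ be optimal, and let $\theta\in\Theta$ have $\nu\equiv\nu(\theta;\mu)>v$. By convexity, the hypothesis applies to $\theta^*+(v/\nu)(\theta-\theta^*)$, which gives $V(\mu)-p'\theta\le(r/v)\nu$. Hence $V(\mu)-p'\theta\le r+(r/v)\nu(\theta;\mu)$ on all of $\Theta$.
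\end{proof}

We now prove the theorem.
\begin{proof}
Put $\gamma=\sqrt{q(1+R^2)}$. For $\mu\in\cM$ and $\theta\in\Theta$, form $\mu^\theta$ by replacing $c$ with $c-(c-M\theta)^+$. Then $\theta\in\Theta_I(\mu^\theta)$, so $\mu^\theta\in\cM$ and $V(\mu^\theta)\le p'\theta$. As $\|\cdot\|\le\sqrt q\|\cdot\|_{(d)}$, the statistical distance from $\mu$ to $\mu^\theta$ is at most $\gamma\nu(\theta;\mu)/\eps$.

\paragraph*{Part i)} Sufficiency is Theorem \ref{th:main} with $b_n=0$. For necessity, choose $C>0$ such that, for all large $n$,
\[
\sup_{\cP}\P[T_n>V(\mu_0)+C\eps]\le1/12,\qquad
\sup_{\cQ}\P[T_n<V(\mu_0)-C\eps]\le1/2.
\]
Let $\P_\mu\in\cQ$. Suppose some $\theta\in\Theta$ has $\nu(\theta;\mu)\le\eps/\gamma$ and $V(\mu)-p'\theta>2C\eps$. The event $F=\{T_n\ge V(\mu)-C\eps\}$ then has $\P_{\mu^\theta}[F]\le1/12$. By \eqref{eq:test}, $\P_\mu[F]\le\sqrt{e/12}<1/2$, a contradiction. Lemma \ref{lem:convex} now gives $\Gamma(\mu;2C\gamma)\le2C\eps$. Letting $n\to\infty$ shows that $K(\mu)\le2C\gamma$.

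\paragraph*{Part ii)} Fix $\mu\in\cM$ at which $T$ has finite risk, and put
\[
r=4\E_\mu|T-V(\mu)|+8e\beta\eps,\qquad t=\sqrt{\log(r/(8\beta\eps))}\ge1.
\]
Suppose some $\theta\in\Theta$ has $\nu(\theta;\mu)\le\eps t/\gamma$ and $V(\mu)-p'\theta>r$. Let $F=\{T>V(\mu)-r/2\}$. Validity and Markov's inequality give $\P_{\mu^\theta}[F]\le2\beta\eps/r=e^{-t^2}/4$. By \eqref{eq:test}, $\P_\mu[F]\le1/2$, so $\E_\mu|T-V(\mu)|\ge r/4$. This contradicts the definition of $r$.

By Lemma \ref{lem:convex}, $\Gamma(\mu;w)\le r$ at $w=\gamma r/(\eps t)$. Since $1+w\le9\beta\gamma e^{t^2}$, we have $h(w)\le t\sqrt{2+2\log(9\beta\gamma)}$. Theorem \ref{th:finite} now yields
\[
\E_\mu|\hat V_0-V(\mu)|\le\eps+r+\gamma r\big(4a+\sqrt{2+2\log(9\beta\gamma)}\big),
\]
which proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:minimax}}
\begin{proof}
On $\cP^\delta$, Lemma \ref{lem:K} and \eqref{eq:lip} give $\E|V(\hat\mu_n;1/\delta)-V(\mu_0)|\le\eps\E\xi/\delta\le2a\eps/\delta$. The bound for $\hat V_0$ is \eqref{eq:delta}. As $|V(\mu_0)|\le1$, truncation preserves validity, does not increase the error, and caps it at $2$. This proves the upper bounds. We obtain the lower bounds in four steps.

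\paragraph*{Step 1: The design} Given $1\le s\le\min\{q,d\}$, put $m=d-s$ and $k=\lfloor q/s\rfloor$, and split $\theta=(x,y)\in\R^s\times\R^m$. For a polytope $Y$ in the centered ball of radius $1/2$, take
\[
\Theta=[0,1/(2\sqrt s)]^s\times Y,\qquad p'\theta=\iota'x/\sqrt s.
\]
Then $R\le1$. Scale the rows of $G$ that describe the cube to have norm $2\delta$, and multiply a fixed description of $Y$ by a large number $L$. Arrange $sk$ of the estimated rows in $s$ blocks of $k$, and let any others be $0'\theta\ge-1$.

Consider first programs in which row $i$ of block $j$ is
\begin{align}\label{eq:famA}
2\delta x_j\ge c_{ji},\qquad\text{where }c_{ji}\le\delta/\sqrt s.
\end{align}
They are feasible, with value $(2\delta\sqrt s)^{-1}\sum_j\max_ic_{ji}^+$. After reordering rows, each nonsingular binding matrix is block diagonal. One block is diagonal with entries $\pm2\delta$, and the other is $L$ times one of finitely many nonsingular matrices. Thus $\kappa>\delta$ for large $L$.

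\paragraph*{Step 2: Moment matching} Take $s=\min\{q,d\}$ and $Y=\{0\}$, omitting $y$ if $m=0$. Put
\[
N=\lceil5\log(eq)\rceil,\qquad\ell=\log(ek),\qquad\chi=\ell^2/(2N^2)\le1.
\]
Let $l_0,\dots,l_N$ be the Lagrange polynomials for the nodes $z_i=\cos(i\pi/N)$. The sign of $l_i(1+\chi)$ is $(-1)^i$, which is also the value at $z_i$ of the Chebyshev polynomial of degree $N$. Interpolating that polynomial gives
\[
\sum_i|l_i(1+\chi)|=\cosh\big(N\operatorname{arccosh}(1+\chi)\big)\le e^{N\sqrt{2\chi}}=ek.
\]
The signed measure with mass $1$ at $1+\chi$ and mass $-l_i(1+\chi)$ at $z_i$ annihilates polynomials of degree at most $N$. Its positive and negative parts have equal mass, at most $ek$. Normalize them to probability measures $\varpi_1$ and $\varpi_0$. These share their first $N$ moments, $\varpi_0$ is supported in $[-1,1]$, and $\varpi_1(\{1+\chi\})\ge1/(ek)$.

Define two priors on \eqref{eq:famA} by $c_{ji}=\sigma\tau(z_{ji}-1)/\sqrt n$, with $z_{ji}$ i.i.d.\ from $\varpi_0$ or from $\varpi_1$. Here $\tau$ is the largest number such that
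\[
\tau^2\le N/44\qquad\text{and}\qquad\bar V\equiv\frac{\sigma\tau\chi\sqrt s}{2\delta\sqrt n}\le\frac12.
\]
The second restriction ensures $c_{ji}\le\delta/\sqrt s$. The value of the LP is $\bar V$ times the fraction of blocks in which some $z_{ji}$ equals $1+\chi$. It is zero under the first prior, and its mean under the second is at least $(1-e^{-1/e})\bar V\ge0.3\bar V$.

Let $f_0,f_1$ be the densities of $\tau z+N(0,1)$ under $\varpi_0,\varpi_1$, and let $\varphi$ be the standard normal density. Let $\Delta_j$ be the difference between the $j$th moments of $\tau z$, so that $|\Delta_j|\le2(2\tau)^j$. The identity $\int\varphi(x-u)\varphi(x-v)/\varphi(x)\,dx=e^{uv}$ and the bound $j!\ge(j/e)^j$ give
\[
d_{\mathrm{TV}}(f_0,f_1)^2\le\frac14\int\frac{(f_0-f_1)^2}\varphi
=\frac14\sum_{j>N}\frac{\Delta_j^2}{j!}\le\sum_{j>N}\Big(\frac{4e\tau^2}j\Big)^j\le4^{-N}.
\]
By sufficiency of $\hat\mu_n$, the two marginal laws of the data are within $q2^{-N}\le0.1$ in total variation. We may truncate $T$ to $[0,\bar V]$. Writing $\E_0,\E_1$ for expectations under the two priors, its Bayes risks then sum to at least $\E_0T+\E_1V(\mu_0)-\E_1T\ge0.2\bar V$. The minimax risk is therefore at least a universal constant times
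\[
\min\Big\{1,\frac\sigma\delta\sqrt{\frac sn}\,\frac{\ell^2}{\log^{3/2}(eq)}\Big\}.
\]
Note that $\ell\ge\max\{1,\log(q/d)\}$ and $H\le2d\log(eq)$. If $q\ge d^{1+\eta}$, then $s=d$, $\Theta$ is a cube, and $\log(q/d)\ge\eta(1+\eta)^{-1}\log q$. This proves \eqref{eq:mm} for the cube. The same bound proves \eqref{eq:mm} with a universal constant for all $q$ when $d<160$.

\paragraph*{Step 3: Two random codes} Let $d\ge160$ and $s=\min\{q,\lfloor d/2\rfloor\}$, so that $m\ge\max\{s,80\}$. Put
\[
\bar t^{\,2}=\log\big(1+k(e^{m/(40s)}-1)\big),\qquad
\tau=\min\Big\{\frac{\sigma\bar t}{\sqrt{2n}},\frac\delta{2\sqrt s}\Big\}.
\]
We claim that $s\bar t^{\,2}\ge H/240$. If $s=q$, then $k=1$, $s\bar t^{\,2}=m/40\ge d/80$ and $H\le2d$. Otherwise $s\ge d/3$ and $k\ge\max\{1,q/d\}$, and
\[
\bar t^{\,2}\ge\log(1+k/40)\ge\tfrac1{40}\log(1+k)\ge\tfrac1{80}\log(e+q/d).
\]

For a unit vector $v\in\R^m$ and $I\in[k]^s$, define $\mu_{v,I}$ as follows. Row $I_j$ of block $j$ is $2\delta x_j+\tau v'y\ge\tau$, and the other rows of the block are $2\delta x_j\ge0$. The selected row requires $x_j\ge\tau(1-v'y)/(2\delta)$. For every $y\in Y$, this threshold lies strictly between $0$ and $1/(2\sqrt s)$. Hence $\mu_{v,I}\in\cM$, and
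\begin{align}\label{eq:valB}
V(\mu_{v,I})=\frac{\tau\sqrt s}{2\delta}\Big(1-\max_{y\in Y}v'y\Big).
\end{align}
For the same reason, at most one row involving $x_j$ binds at any feasible point. After reordering rows, each nonsingular binding matrix has the form
\[
\begin{pmatrix}D&B\\0&LG_0\end{pmatrix},
\]
where $D$ is diagonal with entries $\pm2\delta$, $\|B\|\le\tau\sqrt s\le\delta/2$, and $G_0$ is one of finitely many nonsingular matrices. Its inverse has norm at most $1/(2\delta)+2\|G_0^{-1}\|/L$. Thus, whichever $Y$ is chosen, $\kappa(\mu_{v,I})>\delta$ for all $v,I$ once $L$ is large.

Let $Q$ be the law of the data when $\tau$ is replaced by $0$. Let $f_v$ be the density, relative to $Q$, of the mixture of $\P_{\mu_{v,I}}$ over uniform $I$. Neither depends on $Y$. With $t^2=2n\tau^2/\sigma^2\le\bar t^{\,2}$ and $\tilde I$ an independent copy of $I$,
\[
\int f_v^2\,dQ=\E\exp\big(t^2\,|\{j:I_j=\tilde I_j\}|\big)=\Big(1+\frac{e^{t^2}-1}k\Big)^s\le e^{m/40}.
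\]
Let $J=\lceil e^{m/20}\rceil$, and draw $v_1,\dots,v_J,\tilde v_1,\dots,\tilde v_J$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. The differences $f_{v_i}-f_{\tilde v_i}$ are independent and centered, so
\[
X\equiv\int\Big(\frac1J\sum_i(f_{v_i}-f_{\tilde v_i})\Big)^2dQ
\quad\text{satisfies}\quad\E X\le\frac{2e^{m/40}}J\le2e^{-m/40}.
\]
By Hoeffding's inequality, the probability that some $v_i'\tilde v_j$ exceeds $1/2$ is at most $J^2e^{-m/8}\le4e^{-m/40}$. As $6e^{-m/40}<1$, there is a realization with $X\le1$ and $v_i'\tilde v_j\le1/2$ for all $i,j$. Fix it, and let $Y=\frac12\operatorname{conv}\{v_1,\dots,v_J\}$.

Let the first prior draw $v$ uniformly from the $v_i$ and the second from the $\tilde v_i$, with $I$ uniform in both. The two marginal laws of the data are within $\sqrt X/2\le1/2$ in total variation. The maximum in \eqref{eq:valB} equals $1/2$ under the first prior and is at most $1/4$ under the second. With $\Delta=\tau\sqrt s/(8\delta)$, the value is thus $2\Delta$ in the first case and at least $3\Delta$ in the second. Let $\bar T$ be $T$ truncated to $[2\Delta,3\Delta]$. The two Bayes risks of $T$ sum to at least
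\[
\E_0(\bar T-2\Delta)+\E_1(3\Delta-\bar T)\ge\frac\Delta2\ge\min\Big\{\frac1{32},\frac{\sigma}{16\delta}\sqrt{\frac H{480n}}\Big\}.
\]
This completes the proof of \eqref{eq:mm}.

\paragraph*{Step 4: Valid estimators} Keep the design from Step 2 or Step 3. If $\sigma/(\delta\sqrt n)\ge1/2$ or $\log(1/\delta)\le8+2\log\beta$, the lower bound in \eqref{eq:mmvalid} follows from \eqref{eq:mm}. Otherwise,
\[
t\equiv\min\big\{\sqrt{\log(1/\delta)/2},\ \delta\sqrt n/(2\sigma)\big\}\ge1.
\]
In \eqref{eq:famA}, let $\tilde\mu$ have all $c_{ji}=0$, and let $\mu$ differ from it only in that $c_{j1}=\sigma t/\sqrt{ns}$ for all $j$. Their statistical distance is $t$, $V(\tilde\mu)=0$, and $V(\mu)=\sigma t/(2\delta\sqrt n)\le1/4$. Let $F=\{T>V(\mu)/2\}$. Validity and $\eps\le\sigma\sqrt{2/n}$ give $\P_{\tilde\mu}[F]\le4\sqrt2\beta\delta$. By \eqref{eq:test},
\[
\P_\mu[F]^2\le4\sqrt2\beta\sqrt\delta\le4\sqrt2e^{-4}<1/4.
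\]
The risk at $\mu$ is therefore at least $V(\mu)/4$, which is of order $\min\{1,\sigma\delta^{-1}\sqrt{\log(1/\delta)/n}\}$. Taking the larger of this bound and \eqref{eq:mm} proves \eqref{eq:mmvalid}.
\end{proof}

\subsection{Proof of Theorem \ref{th:adapt}}
\begin{proof}
By \eqref{eq:delta}, $\hat V_{b_n}$ satisfies the hypothesis, and the upper limit of its ratio is at most $\sigma\sqrt{2(1+R^2)}$. It remains to prove the lower bound.

Fix $\theta^\circ$ in the interior of $\Theta$ and put $R_\circ=\sqrt{1+\|\theta^\circ\|^2}$. Choose $r>0$ such that the segment $S=\{\theta^\circ+xp:0\le x\le r\}$ lies in the interior. Complete $u_1=p$ to an orthonormal basis $u_1,\dots,u_d$, and describe $S$ by $2d$ estimated rows with normals $\pm2\delta_0u_j$. One more row is specified below, and any others are $0'\theta\ge-1$.

Fix $\delta<\min\{\delta_0,1\}$ and $t>1$, and put $\tilde\delta=\delta(1+\delta)$. Let $\mu_n$ have the additional row
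\[
\tilde\delta\,p'(\theta-\theta^\circ)\ge t\sigma R_\circ/\sqrt n.
\]
For large $n$, this row cuts a short piece off $S$. Then $V(\mu_n)=p'\theta^\circ+t\Delta_n$, where $\Delta_n=\sigma R_\circ/(\tilde\delta\sqrt n)$. Every nonsingular binding matrix has orthogonal rows, so $\kappa(\mu_n)\ge\min\{\tilde\delta,2\delta_0\}>\delta$.

Form $\tilde\mu_n$ by adding $\tau\theta^\circ$ to the normal of this row and subtracting $\tau$ from its entry of $c$, where $\tau=(t+1)\sigma/(R_\circ\sqrt n)$. The statistical distance from $\mu_n$ is $t+1$. The new row has slack $\sigma R_\circ/\sqrt n>0$ at $\theta^\circ$, and its slope in the direction $p$ is positive for large $n$. It therefore binds nowhere on $S$. Thus $V(\tilde\mu_n)=p'\theta^\circ$ and $\kappa(\tilde\mu_n)=2\delta_0$.

Let $F=\{T_n>p'\theta^\circ+\Delta_n\}$ and $C=2(\mathcal R(T,\delta_0)+1)/\sigma$. Markov's inequality gives $\P_{\tilde\mu_n}[F]\le C\delta$ for large $n$. For small $\delta$, put $z=-\Phi^{-1}(C\delta)$ and choose $t=z-\sqrt z-1$. By the second inequality in \eqref{eq:test}, $\P_{\mu_n}[F]\le\Phi(-\sqrt z)$. Outside $F$, the error at $\mu_n$ is at least $(t-1)\Delta_n$. Hence
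\[
\mathcal R(T,\delta)\ge\frac{\sigma R_\circ(z-\sqrt z-2)\,\Phi(\sqrt z)}{\delta(1+\delta)}.
\]
As $\delta\downarrow0$, $z/\sqrt{2\log(1/\delta)}\to1$, so the lower limit of the ratio is at least $\sqrt2\sigma R_\circ$. Letting $\|\theta^\circ\|\uparrow R$ completes the proof.
\end{proof}

\end{document}
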